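# The Exact Price of Modification Fairness in Cluster Editing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Modification-Fair Cluster Editing, a graph with red and blue vertices is to be turned into a disjoint union of cliques such that the average numbers of edits in the two groups differ by at most $\delta$. We ask whether a colorblind solution can always be repaired into a fair one, and at what cost. For $\delta\ge4$ we give a polynomial-time repair and a matching lower bound. If the group sizes have ratio $\lambda\ge 1$, then fairness costs asymptotically at most a factor $4\lambda$, and this is tight for all $\lambda<3+2\sqrt2$. The best polynomial-time approximation ratio is $\Theta(\lambda)$ unless P = NP. For equally large groups there is a sharp threshold at $\delta=1$: price and approximation ratio are constant for $\delta\ge1$, and $n^{1/2\pm o(1)}$ for $0<\delta<1$. Finally, there are arbitrarily large graphs without any perfectly fair solution. For graphs that are not too far from a cluster graph and whose groups are not too small, however, perfect fairness adds only $O(n^{3/2})$ edits to our bound, and this term is optimal.

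## 1 Introduction

Cluster Editing asks for few edge insertions and deletions that turn a graph into a disjoint union of cliques. If the vertices belong to demographic groups, then one group may bear most of these edits. Froese, Kellerhals, and Niedermeier [12] therefore introduced *modification fairness*, which bounds the difference between the average numbers of edits at red and at blue vertices. In their experiments, nearly fair solutions were cheap. Perfectly fair ones were expensive, and their solver often found none within its time limit.

This suggests a basic question: *can every solution be made fair at all, and how many edits may this take?* Consider a complete graph in which some edges between red vertices are missing. Inserting them burdens only the red group. To give the blue group its share, one has to cut blue vertices out of the clique, and this burdens the red group even more. It is not evident that the two averages ever meet.

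**Related work.** In [12], the problem is shown to be NP-hard and fixed-parameter tractable in the number of edits. The price of fairness (a notion studied in general by Bertsimas et al. [5]) is measured there empirically, and further experiments are proposed to find the tolerance at which it explodes. We know of no earlier worst-case bound, existence theorem, or approximation algorithm for this model.

Most work on fair Correlation Clustering prescribes the color proportions within each cluster [2, 3, 6, 7]. For constraints of that kind, the repair of a given clustering has been studied by Davidson and Ravi [11] and Chakraborty et al. [8]. Other models minimize the largest cost of a group [1, 14] or of a vertex [17], so that every clustering is feasible. Colorblind Cluster Editing is APX-hard [9] and has a deterministic 2.06-approximation [10]; smaller ratios are known, see e.g. [13].

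**Our contributions.** Table 1 lists our results. In Section 2 we bound the cost of a fair solution by an explicit function $f$ of the colorblind cost and show that $f$ is asymptotically optimal. Section 3 treats approximability and the threshold at $\delta=1$. It uses a theorem on perfect fairness whose proof is deferred to Section 4.

*Table 1: Asymptotic worst-case results for $n$ vertices and group ratio $\lambda$. Hardness assumes P ≠ NP. († The lower bound takes $\delta$ as part of the input.)*

| Setting | Price of fairness | Approximability | Ref. |
|---|---|---|---|
| $\delta\ge4$ | in $[2\lambda+1,4\lambda]$; exactly $4\lambda$ if $\lambda<3+2\sqrt2$ | $\Theta(\lambda)$ † | Cor. 8, Thm. 10 |
| $\lambda=1$, $\delta\ge1$ | at most 8 | $O(1)$ | Thm. 11 |
| $\lambda=1$, $0<\delta<1$ | $\Theta(\sqrt n)$ | $O(\sqrt n)$, but not $n^{1/2-\varepsilon}$ | Thm. 11 |
| $\delta=0$ | infinite in general; cost $f(k)+O(n^{3/2})$ under the conditions of Thm. 13 | not $n^{1/2-\varepsilon}$ | Thms. 11, 13, Prop. 16 |

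**Problem definition and initial observations.** Let $G$ be a graph with vertex set $V=R\uplus B$. Write $r=|R|$, $b=|B|$, and $n=r+b$. We assume $1\le r\le b$ and set $\lambda=b/r$.

A *clustering* is a partition of $V$. It *modifies* the edges between clusters and the non-edges within clusters. Let $x$, $y$, and $z$ be the numbers of modified blue, bi-colored, and red pairs, respectively. The *cost* is $x+y+z$. The *loads* of the groups are $\ell_R=(2z+y)/r$ and $\ell_B=(2x+y)/b$, and the *gap* is
$$g=\ell_R-\ell_B=\frac{2z}{r}-\frac{2x}{b}+y\Big(\frac1r-\frac1b\Big).\tag{1}$$
A clustering is *$\delta$-fair* if $|g|\le\delta$; this is the constraint of [12]. Let $\mathrm{opt}(G)$ be the minimum cost of a clustering, and let $\mathrm{opt}_\delta(G)$ be that of a $\delta$-fair one ($\infty$ if there is none). The *price of fairness* is $\mathrm{opt}_\delta(G)/\mathrm{opt}(G)$. A *move* puts one vertex into another, possibly new, cluster.

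**Observation 1.** *(i) The cost lies between $\frac n2\min\{\ell_R,\ell_B\}$ and $\frac n2\max\{\ell_R,\ell_B\}$. (ii) Moving a blue vertex changes $g$ by less than $3-1/\lambda$. Moving a red vertex changes $g$ by less than $\lambda+1$.*

*Proof.* The cost is $(r\ell_R+b\ell_B)/2$. A blue move changes $x$ by less than $b$ and $y$ by at most $r$. A red move changes $z$ by less than $r$ and $y$ by at most $b$. Now use (1). ∎

Throughout, $k$ bounds the cost of a given clustering, and we put
$$L=\frac{2k}{r},\qquad k^*=\frac{n^2}{16\lambda}.$$
Our bounds are expressed by the function
$$f(k)=\begin{cases}(\lambda+1)k+\dfrac{n^2}{8}\Big(1-\sqrt{1-k/k^*}\Big)&\text{if }k\le k^*,\\[2mm] n(n+3)/4&\text{if }k>k^*.\end{cases}$$
For $k\le k^*$ we have $(2\lambda+1)k\le f(k)\le(3\lambda+1)k\le n^2/4$, and the first bound is asymptotically exact when $k=o(k^*)$. For all $k$ we have $f(k)\le4\lambda k(1+3/n)$. If $\lambda>1$ is fixed, then $f$ jumps by $\Theta(n^2)$ at $k^*$.

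## 2 The Price of Fairness: Tight Bounds

We begin with the upper bound.

**Theorem 2.** *Given a clustering of cost at most $k$, one can compute in polynomial time a 4-fair clustering of cost at most $f(k)$.*

The proof rests on an operation that affects one group much more than the other, whatever the clusters look like.

**Construction 1 (for Theorem 2).** Let $P$ be a clustering and let $W\in\{R,B\}$. To *skim* $W$, open one new cluster and proceed in rounds. In each round, go through the clusters of $P$. From each one that still contains a vertex of $W$, move one such vertex to the new cluster. ◇

Call a pair *flipped* if it lies within a cluster in exactly one of $P$ and the current clustering. Exactly the flipped pairs change between modified and unmodified.

**Lemma 3.** *Let $0\le q\le|W|/2$ be an integer. During the first $q$ rounds, no pair outside $W$ is flipped, and each vertex outside $W$ lies in at most $q$ flipped pairs. In particular, the load of the other group grows by at most $q$. After $q$ rounds, at least $q(|W|-q)$ pairs within $W$ are flipped.*

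*Proof.* A vertex outside $W$ loses at most $q$ cluster mates and gains none.

Let the $i$-th cluster of $P$ contain $w_i$ vertices of $W$, of which $m_i=\min\{w_i,q\}$ are moved. If all $w_i<q$, then all of $W$ is moved, which flips at least $|W|(|W|-q)/2\ge q(|W|-q)$ pairs within $W$.

Otherwise, say $w_1\ge q$. Count the pairs of a moved and an unmoved vertex from the same cluster, and the pairs of moved vertices exactly one of which comes from the first cluster. All of them are flipped. Since $m_i\in\{w_i,q\}$, their number is
$$q(w_1-q)+\sum_{i>1}m_i(w_i-m_i+q)=q(w_1-q)+\sum_{i>1}qw_i=q(|W|-q).\qquad∎$$

**Lemma 4.** *Let $P$ be a clustering.*

*(i) After $q\le b/2$ rounds of skimming $B$, the gap is at most $M(P)-q(n-2q)/b$, where $M(P):=g(P)+4x(P)/b$.*

*(ii) If $P$ has cost at most $k$, then $M(P)\le L$ and $\ell_R(P)\le L$. Moreover, after $q\le r/2$ rounds of skimming $R$, the gap is at least $2q(r-q)/r-4k/n-\max\{g(P),0\}$.*

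*Proof.* Let $x,y,z$ refer to $P$ and $x',y',z'$ to the result.

(i) By Lemma 3, we have $x'\ge q(b-q)-x$, $y'\le y+qr$, and $z'=z$. Insert this into (1).

(ii) In both $M(P)$ and $\ell_R(P)$, the coefficients of $x$, $y$, and $z$ are at most $2/r$. For the last claim, insert $z'\ge q(r-q)-z$, $x'=x$, and $y'\ge0$ into (1), and use
$$\frac{2z}r+\frac{2x}b=\frac{4(x+z)}n+\frac{b-r}{n}\Big(\frac{2z}r-\frac{2x}b\Big)\le\frac{4k}n+\max\{g(P),0\}.\qquad∎$$

For $k\le k^*$, let $q_B$ and $q_R$ be the smaller roots of $q(n-2q)/b=L$ and $2q(r-q)/r=4k/n$, respectively:
$$q_B=\frac n4\Big(1-\sqrt{1-k/k^*}\Big),\qquad q_R=\frac r2\Big(1-\sqrt{1-8k/(nr)}\Big).$$
As $n\le2b$, we have $8k/(nr)\le k/k^*$. It follows that
$$f(k)=\frac n2(L+q_B),\qquad q_R\le q_B\le \frac b2,\qquad q_R\le\frac{4k}{n}.\tag{2}$$

For $k>k^*$ we discard the given clustering.

**Lemma 5.** *A 4-fair clustering of cost at most $n(n+3)/4$ can be computed in polynomial time.*

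*Proof.* We describe two clusters by signs $\sigma_v=\pm1$. Put $a_{vw}=-1$ for edges and $a_{vw}=1$ for non-edges. A pair is modified if and only if $a_{vw}\sigma_v\sigma_w=1$. Let $X$, $Y$, and $Z$ be the sums of $\frac12a_{vw}\sigma_v\sigma_w$ over the blue, bi-colored, and red pairs. The cost is $n(n-1)/4+X+Y+Z$, and $g=2Z/r-2X/b+Y(1/r-1/b)$.

Sign the red vertices one by one. Each adds at most $r/2$ in absolute value to $Z$, and we let this increment oppose the current sum. Thus $|Z|\le r/2$.

Now $Y=\sum_{v\in B}c_v\sigma_v$ with fixed coefficients $|c_v|\le r/2$. Sort $B$ by decreasing $|c_v|$ and split it into consecutive blocks of two, the last one possibly a singleton. In each block of two, fix the product of the signs so that the two terms $c_v\sigma_v$ oppose each other. By telescoping, $|Y|\le r/2$ for all remaining choices.

Finally, sign the blocks one by one. If $m$ blue vertices are already signed, then their pairs with the next block contribute at most $m$ in absolute value to $X$, and we let this contribution oppose the current sum. The pair within the block contributes $\pm\frac12$. By induction, $|X|$ never exceeds the number of signed blue vertices. Hence $|g|\le1+2+\frac12$ and $X+Y+Z\le n$. ∎

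*Proof of Theorem 2.* By Lemma 5 we may assume $k\le k^*$. Suppose first that we have a clustering $Q$ with
$$g(Q)\ge0,\qquad \ell_R(Q)\le L,\qquad M(Q)\le L.\tag{3}$$
Skim $B$ from $Q$ and stop as soon as $g\le4$. The function $q(n-2q)/b$ has slope at most 2, so by Lemma 4 we stop within $\lfloor q_B\rfloor$ rounds. By Observation 1, we then have $g\ge0$, and the cost is at most $\frac n2\ell_R\le\frac n2(L+q_B)=f(k)$.

Let $P$ be the given clustering. If $g(P)\ge0$, then $P$ satisfies (3). Otherwise, skim $R$, stop as soon as $g\ge-4$, and call the result $Q$. As before, this takes at most $\lfloor q_R\rfloor$ rounds, so $\ell_B(Q)\le2k/b+q_R$. If $g(Q)\le0$, then $Q$ is 4-fair and costs at most $\frac n2\ell_B(Q)\le f(k)$.

If $g(Q)>0$, then at least one move was made. Thus $2k/b\ge\ell_B(P)>4$ and $0<g(Q)<\lambda-3$. Therefore $g(Q)\le2(\lambda-3)k/b=L-6k/b$. Since $\ell_B(Q)\le6k/b$ by (2) and $x(Q)=x(P)\le k$, the clustering $Q$ satisfies (3). ∎

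We next show that $f$, including its jump, is the right function. This holds even for much larger tolerances.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Let $r\le b$ be even, let $\delta\ge0$, and let $k$ be an integer with $cr(\delta+\ln r)\le k\le\binom r2$ and $k\notin(k^*,(1+\varepsilon)k^*)$. Then some graph $G$ with these group sizes has $\mathrm{opt}(G)\le k$ and $\mathrm{opt}_\delta(G)\ge(1-\varepsilon)f(k)$.*

Note that a large $c$ forces $r$ to be large and $\delta/L$ to be small.

**Construction 2 (for Theorem 6).** Fix signs $\sigma_v=\pm1$ that sum to zero on $R$ and on $B$. Let $G_0$ consist of the two cliques formed by the vertices of equal sign. Obtain $G$ from $G_0$ by toggling a set $S$ of $k$ red pairs, to be chosen below. ◇

Clearly, $\mathrm{opt}(G)\le k$. For a clustering, define vectors $\mathbf u$ and $\mathbf v$, indexed by its clusters $C$, by $\mathbf u_C=\sum_{w\in C\cap B}\sigma_w$ and $\mathbf v_C=\sum_{w\in C\cap R}\sigma_w$. With respect to $G_0$, the number of modified pairs of a given type is the number of edges of that type minus the sum of $\sigma_v\sigma_w$ over the pairs of that type within clusters. Hence
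$$x=\frac{b^2}4-\frac{\|\mathbf u\|^2}2,\qquad y=\frac{rb}2-\langle\mathbf u,\mathbf v\rangle,\qquad |T|=\frac{r^2}4-\frac{\|\mathbf v\|^2}2,\tag{4}$$
where $T$ is the set of red pairs modified with respect to $G_0$. Put
$$\alpha=\frac{2\|\mathbf v\|^2}{r^2},\qquad \beta=\frac{2\|\mathbf u\|^2}{b^2},\qquad \gamma=\frac{2\langle\mathbf u,\mathbf v\rangle}{rb}.$$
Then $\alpha,\beta\in[0,1]$ by (4), and $\gamma^2\le\alpha\beta$ by the Cauchy–Schwarz inequality.

**Lemma 7.** *Let $\xi\in(0,1)$. If $c$ is large enough, then $S$ can be chosen such that every clustering of $G$ satisfies $\big|2z/r-r/2+(r-2L)\alpha/2\big|\le\xi L$.*

*Proof.* Choose $S$ uniformly at random and fix a partition of $R$. The variable $|S\cap T|$ is hypergeometric with mean $|T|L/(r-1)\le k$, and this mean is within $k/r$ of $|T|L/r$. Chernoff bounds hold for sampling without replacement [16], so a deviation of $\xi k/4$ from the mean has probability at most $2e^{-\xi^2k/48}$. There are at most $r^r$ partitions. Thus, for large $c$, some $S$ satisfies $\big||S\cap T|-|T|L/r\big|\le\xi k/2$ for all of them. Insert this and (4) into $z=k+|T|-2|S\cap T|$. ∎

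*Proof of Theorem 6.* Let $\eta=\varepsilon/4$ and apply Lemma 7 with $\xi=\eta^4/2$. We may assume $\delta\le\xi L$ and $3/n\le\eta$. Note that $L\le r\le n/2$.

Consider a $\delta$-fair clustering and put $s=(r-2L)\alpha+b\gamma$. By (4) and Lemma 7, we have $n-2\ell_B=b\beta+r\gamma$ and $|n-2\ell_R-s|\le2\xi L$. Fairness and Observation 1 give
$$b\beta+r\gamma-s\le2\eta^4L\qquad\text{and}\qquad\text{cost}\ge\frac n4\big(n-s-2\eta^4L\big).\tag{5}$$
If $\alpha\le\eta^2$, then $\gamma\le\eta$ and $s\le\eta n$. The cost is then at least $(1-2\eta)n^2/4\ge(1-\varepsilon)f(k)$.

So let $\alpha>\eta^2$, and define a real number $q$ by $\gamma=\alpha(1-2q/b)$. Then $s=\alpha(n-2L-2q)$, and $\beta\ge\gamma^2/\alpha$ yields
$$b\beta+r\gamma-s\ge2\alpha\Big(L-\frac{q(n-2q)}b\Big).$$
By (5), we get $q(n-2q)\ge(1-\eta^2)bL=(1-\eta^2)2\lambda k$. The left-hand side is at most $n^2/8=2\lambda k^*$. Hence $k<(1+\varepsilon)k^*$, which by assumption means $k\le k^*$.

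The function $q(n-2q)$ is strictly increasing for $q\le n/4$. As $2q_B\le n-2q_B$, its value at $(1-\eta)q_B$ is at most $(1-\eta)q_B\cdot(1+\eta)(n-2q_B)=(1-\eta^2)bL$. Therefore $q\ge(1-\eta)q_B$. Since $L+q_B=2f(k)/n\le n/2$ and $\alpha\le1$, we obtain $s\le n-2L-2(1-\eta)q_B$. By (5), the cost is at least $(1-\eta)\frac n2(L+q_B)=(1-\eta)f(k)$. ∎

**Corollary 8.** *Fix $\delta\ge4$ and a rational $\lambda\ge1$. As $n\to\infty$, the limit superior of the worst-case price of fairness lies in $[2\lambda+1,4\lambda]$. It equals $4\lambda$ if $\lambda<3+2\sqrt2$.*

*Proof.* The upper bound is Theorem 2. Theorem 6 with $k=\lceil n^{3/2}\rceil$ gives $2\lambda+1$. Finally, $k^*=(\lambda+1)^2r^2/(16\lambda)$ is less than $r^2/2$ exactly if $\lambda<3+2\sqrt2$. In this case, Theorem 6 applies to $k=\lceil(1+\varepsilon)k^*\rceil$ for small $\varepsilon$ and large $n$, and $n^2/4=4\lambda k^*$. ∎

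## 3 Modification Fairness: Approximability

We now turn to approximating $\mathrm{opt}_\delta(G)$ in polynomial time. The returned clustering must be $\delta$-fair, with no violation allowed.

Both of our reductions use a standard blow-up (cf. the critical cliques in [15]). For a graph $H$, let $H_t$ arise by replacing each vertex with a clique of size $t$ and each edge with a complete bipartite graph.

**Observation 9.** *From a clustering of $H_t$ of cost $z$, one can compute in polynomial time a clustering of $H$ of cost at most $z/t^2$. Hence $\mathrm{opt}(H_t)=t^2\,\mathrm{opt}(H)$.*

*Proof.* Keeping one random vertex of each clique gives expected cost at most $z/t^2$. Derandomize by conditional expectations. ∎

**Theorem 10.** *Let $\delta\ge4$ be part of the input.*

*(i) A $\rho$-approximation for Cluster Editing yields a $4\rho\lambda(1+3/n)$-approximation for $\mathrm{opt}_\delta$.*

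*(ii) There is a constant $\kappa>0$ such that, unless P = NP, for no integer $\lambda$ is there a $\kappa\lambda$-approximation on graphs with group ratio $\lambda$.*

*Proof.* Part (i) follows from Theorem 2 and $\mathrm{opt}\le\mathrm{opt}_\delta$.

For (ii), we use that Cluster Editing is NP-hard to approximate within $1+\kappa$ for some $\kappa>0$ [9]. Let $H$ have $h$ vertices and $\mathrm{opt}(H)\ge1$. Guess $p=\mathrm{opt}(H)$ by trying all values. Put $t=2h$, and let $G$ consist of a red copy of $H_t$ and $\lambda r$ isolated blue vertices, where $r=2h^2$. Set $\delta=2t^2p/r=4p$. Then $\mathrm{opt}_\delta(G)\le t^2p$, so a $\kappa\lambda$-approximate solution has $x\le\kappa\lambda t^2p$. By (1), its fairness implies $z\le t^2p+x/\lambda\le(1+\kappa)t^2p$. Observation 9 now gives a $(1+\kappa)$-approximation for $H$. ∎

For equally large groups, we can say exactly how much tolerance is needed.

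**Theorem 11.** *Fix a rational $\delta\ge0$ and consider graphs with $r=b$.*

*(i) If $\delta\ge1$, then $\mathrm{opt}_\delta\le8\,\mathrm{opt}$, and there is a constant-factor approximation.*

*(ii) If $0<\delta<1$ and $n$ is large enough, then $\mathrm{opt}_\delta\le O(\sqrt n)\,\mathrm{opt}$, and there is an $O(\sqrt n)$-approximation.*

*(iii) If $0\le\delta<1$, then arbitrarily large graphs have price of fairness $\Omega(\sqrt n)$. Unless P = NP, there is no $n^{1/2-\varepsilon}$-approximation for any $\varepsilon>0$.*

Here $g=2(z-x)/r$. The idea for (iii) is that cutting a vertex out of a clique of size about $r$ changes $g$ by about 2. Cheap changes therefore step over the interval $[-\delta,\delta]$.

**Construction 3 (for Theorem 11(iii)).** Take a graph $H$ with $h$ vertices and integers $0\le p\le h^2/2$ and $t\ge1$. Put
$$N=th,\qquad r=\Big\lceil\frac{4N^2}{1-\delta}\Big\rceil,\qquad m_R=\lfloor\delta r/2\rfloor,\qquad m_B=t^2p.$$
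Let $G$ be the disjoint union of three graphs:

- a red copy of $H_t$;
- a red graph $K_R$, which is a clique on $r-N$ vertices minus a matching of size $m_R$;
- a blue graph $K_B$, which is a clique on $r$ vertices minus a matching of size $m_B$.

The matchings fit because $r-2m_R\ge4N^2$ and $2m_B\le N^2$. ◇

**Lemma 12.** *We have $\mathrm{opt}(G)\le r$. If $p=\mathrm{opt}(H)$, then $\mathrm{opt}_\delta(G)\le r$. If $p<\mathrm{opt}(H)$, then $\mathrm{opt}_\delta(G)\ge r\big(\frac{t}{16h}-1\big)$.*

*Proof.* A clustering is $\delta$-fair if and only if $|z-x|\le m_R$. Taking $K_R$ and $K_B$ as clusters and clustering $H_t$ optimally costs at most $r/2+N^2\le r$. If $p=\mathrm{opt}(H)$, then this clustering has $z-x=m_R$.

Now let $p<\mathrm{opt}(H)$ and consider a $\delta$-fair clustering. Let $C_R$ and $C_B$ be clusters containing the most vertices of $K_R$ and $K_B$, respectively. Put
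$$j_R=|K_R\setminus C_R|,\qquad j_B=|K_B\setminus C_B|,\qquad i=|H_t\cap C_R|,\qquad J=i+j_R+j_B.$$
Between $j_Br-j_B^2$ and $j_Br$ pairs of $K_B$ are separated, and at most $j_B$ of them belong to the matching. Counting likewise on the red side gives the following numbers of modified pairs:

- within $K_B$, it is $m_B+j_Br$, up to an error of $3j_B^2$;
- within $K_R$, it is $m_R+j_Rr$, up to an error of $3j_R^2+j_RN$;
- between $H_t$ and $K_R$, it is $ir$, up to an error of $i(N+j_R)+j_RN$;
- within $H_t$, it is $m_B+d$ with $t^2\le d\le N^2/2$.

Hence $z-x\equiv m_R+d+e\pmod r$ with $|e|\le3J^2+2JN$. If $J\le t/(4h)$, then $|e|<t^2$, and $m_R+d+e$ lies strictly between $m_R$ and $m_R+2N^2<r-m_R$. This contradicts fairness. So $J>t/(4h)$.

Every vertex of $K_B$ is separated from at least $j_B$ others in $K_B$, and likewise for $K_R$. As $N\le r/4$, the cost is at least
$$(j_B+j_R)\,r/4+i(r-N-j_R)-m_B-m_R.$$
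If $j_R\le r/2$, then this is at least $Jr/4-r$. Otherwise it is at least $j_Rr/4-r$, and $j_R>r/2>t/(4h)$. ∎

*Proof of Theorem 11.* For (i) and (ii), we repair in polynomial time a given clustering of cost $k$ that is not $\delta$-fair. Applying the repair to an optimal or to a 2.06-approximate clustering proves the claims. By symmetry, let $g>\delta$. Then $k>\delta r/2=\delta n/4$.

(i) Each move changes $g$ by less than 2. Suppose first that $k>k^*=n^2/16$. Go by single moves from the clustering into singletons to the clustering with one cluster. These two have opposite gaps, since every pair is modified by exactly one of them. So we meet a 1-fair clustering, and it costs less than $n^2/2<8k$.

If $k\le k^*$, then skim $B$ for $q=\min\{\lceil q_B\rceil,\lfloor n/4\rfloor\}$ rounds. As $n$ is even, $q(n-2q)\ge2k-\frac12$, so the final gap is at most 1 by Lemma 4. The first clustering with $g\le1$ is 1-fair and costs at most $\frac n2(L+q_B+2)=f(k)+n\le8k$.

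(ii) If $k\le k^*/2$, then Theorem 13 below gives cost $4k+O(n^{3/2})=O(k\sqrt n)$. Otherwise, every clustering costs at most $16k$, and it suffices to find any $\delta$-fair one.

Construct a sample space of polynomial size of vectors in $\{\pm1\}^V$ in which any 42 coordinates are independent and uniform [4]. View these vectors as clusterings, as in Lemma 5. The integer $z-x$ has mean zero and absolute value less than $n^2$. So each of $z-x\ge0$ and $z-x\le0$ has probability at least $n^{-2}$.

Draw two vectors independently and change the first into the second, one coordinate at a time. With probability at least $n^{-4}$, the value $z-x$ starts nonnegative and ends nonpositive. Each step changes it by at most the absolute value of a sum of at most $n$ uniform, 42-wise independent signs. Such a sum has 42nd moment $O(n^{21})$. By Markov's inequality and a union bound, some step exceeds $n^{2/3}$ with probability only $O(n^{-6})$. Trying all pairs of vectors thus finds a clustering with $|g|\le2n^{2/3}/r\le\delta$.

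(iii) In Construction 3 we have $n=\Theta(t^2h^2)$. Let $H$ be a path on three vertices and $p=0$. Then Lemma 12 gives price $\Omega(t)=\Omega(\sqrt n)$.

For the hardness, assume $\varepsilon<1/2$ and take $t=h^{\lceil1/\varepsilon\rceil}$. Then $t/h=\Theta(\sqrt n/h^2)$ and $n^\varepsilon\ge h^{2+2\varepsilon}$, so $\frac t{16h}-1>n^{1/2-\varepsilon}$ for large $h$. By Lemma 12, $\mathrm{opt}(H)$ is the least $p$ for which an $n^{1/2-\varepsilon}$-approximation returns a $\delta$-fair clustering of cost at most $n^{1/2-\varepsilon}r$. This would solve Cluster Editing in polynomial time. ∎

## 4 Achieving Perfect Fairness

It remains to make the loads agree exactly.

**Theorem 13.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. If $r\ge c\sqrt n$, then from a clustering of cost at most $k\le(1-\varepsilon)k^*$ one can compute in polynomial time a 0-fair clustering of cost at most $f(k)+cn^{3/2}$.*

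We borrow the plan of the absorbing method [18]. We first set aside $O(\sqrt n)$ vertices whose clustering lets us adjust the loads in the smallest possible steps. Then we make the loads nearly equal by skimming, and let the reserved vertices absorb the remaining difference.

Let $P$ be the given clustering and let $s=\lceil\sqrt n\rceil$. Constants hidden in $O(\cdot)$ depend only on $\varepsilon$, and $c$ is chosen last. Since $n\ge c^2$, we may assume that $n$ is large.

**Lemma 14.** *One can compute in polynomial time disjoint sets $A_1\subseteq V$ and $A_2\subseteq B$ with $|A_1|\le36s$, $|A_1\cap R|\le3r/\sqrt n$, and $|A_2|=O(s)$, together with*

*(i) clusterings of $G[A_1]$ on which $2z+y$ takes $2r$ consecutive values, and*

*(ii) clusterings of $G[A_2]$ on which $x$ takes $2600n+1$ consecutive values.*

*Proof.* We use the following fact twice. If an integer sequence has steps of size at most $d$ and its ends differ by at least $D$, then adding each of $0,\dots,d$ to each member yields at least $D+1$ consecutive values. Call a clustering *trivial* if it has one cluster or only singletons. For any set of pairs, one of the two trivial clusterings modifies at least half of them.

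(i) We have $y(P)\le k^*\le rb/4$. Let $j=\lceil r/\sqrt n\rceil\le s$. In a bipartite graph, discarding a vertex of maximum degree on one side does not increase the density. We thus find $j$ red and $16s$ blue vertices between which $P$ modifies at most $4js$ pairs.

On these vertices, go by single moves from the restriction of $P$ to a trivial clustering with $y\ge8js$. This raises $2z+y$ by at least $4js-j^2\ge2r$, in steps of size at most $16s+2j\le18s$.

Take one further red vertex and $18s$ further blue vertices, clustered separately from the former ones. By choosing which of these blue vertices join the red one, we can make their contribution to $2z+y$ any number in $\{0,\dots,18s\}$. All chosen vertices together form $A_1$.

(ii) We have $x(P)\le(1-\varepsilon)b^2/4$. So, for large $n$, $P$ modifies at most a fraction $\frac12-\frac\varepsilon4$ of the pairs within $B\setminus A_1$. Let $d=O(s)$ be minimal with $\frac\varepsilon4\binom d2\ge2600n$. Repeatedly discarding a vertex that lies in the most modified pairs leaves $d$ vertices for which the same bound on the fraction holds.

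Going to a suitable trivial clustering of these vertices raises $x$ by at least $2600n$, in steps of size at most $d$. Take $d$ further disjoint blue pairs. Each can form one cluster or two singletons, so together they contribute any number in $\{0,\dots,d\}$ to $x$. These $3d$ vertices form $A_2$. ∎

Reserving these vertices disturbs the loads, so we must skim a little further than before.

**Lemma 15.** *Let $0\le E=O(\sqrt n)$. One can compute in polynomial time a sequence of clusterings that starts with $g\ge E$ and ends with $g\le-E$, such that*

- *consecutive members differ by one move, which is blue if $\lambda>3$, and*
- *every member satisfies $\min\{\ell_R,\ell_B\}\le L+q_B+O(\sqrt n)$.*

*Proof.* We have $q_B\le(1-\sqrt\varepsilon)n/4$ and $q_R\le(1-\sqrt\varepsilon)r/2$. Hence $q(n-2q)/b$ and $2q(r-q)/r$ have slope at least $\sqrt\varepsilon/2$ on the intervals of length $\sqrt\varepsilon\,r/4$ that start at $q_B$ and $q_R$, respectively. These intervals lie in the range of Lemma 4. As $r\ge c\sqrt n$ with $c$ large, $O(\sqrt n)$ extra rounds raise either function by any prescribed amount in $O(\sqrt n)$.

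Skim $R$ from $P$, stop as soon as $g\ge E$, and call the result $Q$. By Lemma 4(ii), this takes at most $q_R+O(\sqrt n)$ rounds, during which $\ell_B\le2k/b+q_R+O(\sqrt n)$.

If $\lambda\le3$ or $Q=P$, then our sequence goes back from $Q$ to $P$ and skims $B$ from $P$ until $g\le-E$.

Otherwise, $g(Q)<E+\lambda+1=O(\sqrt n)$. By (2), both $\ell_R(Q)$ and $M(Q)$ are then at most $6k/b+O(\sqrt n)\le L+O(\sqrt n)$. In this case, our sequence skims $B$ from $Q$ until $g\le-E$.

In both cases, by Lemma 4(i), skimming $B$ takes at most $q_B+O(\sqrt n)$ rounds, during which $\ell_R\le L+q_B+O(\sqrt n)$. ∎

*Proof of Theorem 13.* Let $A=A_1\cup A_2$. Among the clusterings of Lemma 14, fix the one of $A_1$ with the lowest value and the one of $A_2$ with the middle value. For a clustering $Q$ of $V$, let $\widehat Q$ consist of these two clusterings and the restriction of $Q$ to $V\setminus A$.

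Only pairs meeting $A$ are affected by this replacement. So the red loads of $Q$ and $\widehat Q$ differ by at most $|A\cap R|\,n/r+|A|$, and the blue loads by at most $3|A|$. Let $E=O(\sqrt n)$ be the sum of these two bounds.

Replace every member $Q$ of the sequence from Lemma 15 by $\widehat Q$. The new sequence starts with $g\ge0$ and ends with $g\le0$. By Observation 1, the gap changes by less than 4 in each step. So some member has $|g|\le4$, and both of its loads are at most $L+q_B+O(\sqrt n)$.

In this member, change the clustering of $A_1$ so that the total value of $2z+y$ becomes a multiple of $2r$. The red load grows by less than 2 and is now an even integer $\ell$. Moreover, $y$ is even. The value $2x+y$ has changed by at most $|A_1|^2\le2592n$. Hence $\ell b-(2x+y)$ is an even integer of absolute value at most $6b+2592n\le2600n$.

Finally, change the clustering of $A_2$ so that $x$ changes by half of this integer. This affects neither $y$ nor $z$. Now both loads equal $\ell$, and the cost is $n\ell/2\le f(k)+O(n^{3/2})$. ∎

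The next proposition shows that Theorem 13 is tight in three respects. The additive term is needed already for $k=1$. It does not suffice when $r=o(\sqrt n)$. And without a bound on $k$, there may be no solution at all.

**Proposition 16.**

*(i) Let $r\ge3$ and $b$ be coprime, and let $G$ be a complete graph minus one edge between red vertices. Then $\mathrm{opt}(G)=1$ and $\mathrm{opt}_0(G)=\Omega(n^{3/2}+n^2/r)$.*

*(ii) For every odd $r\ge5$ and $b=r+1$, there is a graph without any 0-fair clustering.*

*Proof.* In both parts, consider a 0-fair clustering with common load $\ell$. As $\ell r$ and $\ell b$ are integers and $r,b$ are coprime, $\ell$ is an integer. Twice the cost equals $\ell n$.

(i) Let $j$ vertices lie outside a largest cluster. If $j\le1$, then the cost is $1$, $n-2$, or $n$. As $n\ge7$, only cost $n$ is possible, with $j=1$ and $\ell=2$. But isolating a red vertex gives $\ell_B=1$, and isolating a blue one gives $\ell_R=1+2/r<2$.

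So $j\ge2$. The cost is $j(n-j)+e\pm1$ with $0\le e\le\binom j2$, that is, it equals $jn-D$ with $0<D\le j^2+1$. Since $n$ divides $2D$, we get $j^2\ge n/2-1$. Every vertex is separated from at least $j$ others, so the cost is at least $jn/2-1=\Omega(n^{3/2})$.

If all red vertices shared a cluster, then $r\ell=2z+y\equiv2\pmod r$, which is impossible. Thus every blue vertex is separated from some red vertex. Hence $\ell\ge b/r$, and the cost is at least $n^2/(4r)$.

(ii) Choose signs $\sigma_v=\pm1$ that sum to 0 on $B$ and to 1 on $R$. Join two red vertices if their signs differ. Join any other two vertices if their signs agree. With $\mathbf u$ and $\mathbf v$ as in Section 2, the formulas for $x$ and $y$ in (4) remain valid, and
$$z=\frac{r^2-1}4+\frac{\|\mathbf v\|^2-r}2.$$
As $n$ is odd, $\ell$ is even. So $\tau=\ell-r$ is a nonzero integer. The equations $\ell_B=\ell$ and $\ell_R=\ell$ read
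$$F_B:=\|\mathbf u\|^2+\langle\mathbf u,\mathbf v\rangle=\frac b2-b\tau,\qquad F_R:=\|\mathbf v\|^2-\langle\mathbf u,\mathbf v\rangle=\frac b2+r\tau.$$
If $\tau\ge1$, then
$$\|2\mathbf u+\mathbf v\|^2+\|\mathbf u\|^2=5F_B+F_R\le r-2b<0.$$
If $\tau\le-1$, then
$$\|\mathbf u-2\mathbf v\|^2+\|\mathbf v\|^2=F_B+5F_R\le4b-5r=4-r<0.$$
Both are impossible. ∎

## 5 Conclusion

A tolerance of a few edits per vertex always suffices to repair a colorblind solution, at a price governed by the ratio of the group sizes. Below a tolerance of one edit, divisibility obstructions make fairness both expensive and hard to approximate.

Several questions remain. For $\lambda\ge3+2\sqrt2$, Theorem 6 shows that $f$ is tight up to $k=\binom r2$, but we do not know the exact worst-case ratio over all $k$. Does every large graph with equally large groups have a perfectly fair clustering? Can the existence of such a clustering be decided in polynomial time? Finally, our analysis of skimming is specific to two groups, and it would be interesting to find its counterpart for three or more.
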